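# Separating with negative modalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over reflexive frames, the negative modalities of unnecessity and impossibility define classical negation with the help of an adjustment connective, but not on their own. We ask when a finite set of assumptions makes the adjustment connectives dispensable. Given such a set, which may itself use those connectives, it is decidable whether the classical negation of a given variable becomes equivalent to an adjustment-free formula. This problem is complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$, and so is the existence of Craig interpolants, under assumptions, in the adjustment-free fragment. Consequently, no multiply recursive function bounds the length of the shortest definitions or interpolants. Without assumptions, interpolant existence in that fragment, still over reflexive frames, is coNExpTime-complete.

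*Keywords.* Negative modalities, interpolant existence, definability, lossy channel systems.

## 1. What the adjustment connectives are worth

**Two negations and their companions.** The logic $PKT$ of Lahav, Marcos and Zohar [10] adds to $\land,\lor,\top,\bot$ a paraconsistent negation $\smile$ ("not necessarily") and a paracomplete negation $\frown$ ("not possibly"), interpreted on reflexive frames. It also has two *adjustment connectives*, written here $\mathsf C$ and $\mathsf D$, which mark a formula as consistent or as undetermined. The logic has a sequent system with strong cut-admissibility. Classical negation is definable in it, by ${\sim}p:={\smile}p\land\mathsf Cp$, but is not definable without adjustment connectives [10, Theorem 6.1].

**Where assumptions come in.** The system of [10] also derives sequents from assumptions, and assumptions can overturn that undefinability. For instance, under the assumption $\Rightarrow\mathsf Cp$, the formula ${\smile}p$ is the classical negation of $p$. Which finite sets of assumptions have such an effect?

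Interpolation raises the same issue. The adjustment-free sequent
$$r\land{\frown}(p\land r)\ \Rightarrow\ s\lor{\smile}(p\lor s)$$
is valid on reflexive frames. Both sides become equivalent to ${\sim}p$ when $r$ and $s$ are read as ${\sim}p$, so the sequent has no adjustment-free interpolant. Which sequents do have one?

**The answer.** We study three problems for $PKT$. Assumptions hold at every world and are not closed under substitution.

- **Sep.** Given a finite set $S$ of sequents, formulas $\alpha,\beta$ and a finite set $\sigma$ of variables, is there an adjustment-free $\chi$ over $\sigma$ with $S\vdash\alpha\Rightarrow\chi$ and $S\vdash\chi\Rightarrow\beta$? We call such a $\chi$ a *separator*.
- **Neg.** Given $S$ and a variable $p$, is there an adjustment-free $\chi$ with $S\vdash{}\Rightarrow p,\chi$ and $S\vdash p,\chi\Rightarrow{}$?
- **Int.** Given adjustment-free $S_1,S_2,\alpha,\beta$ with $S_1\cup S_2\vdash\alpha\Rightarrow\beta$, is there a separator under $S_1\cup S_2$ over the variables common to $(S_1,\alpha)$ and $(S_2,\beta)$?

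The last two are special cases of the first. The class $\mathbf F_{\omega^\omega}$ consists of the problems decidable in time $F_{\omega^\omega}(e(n))$ for some multiply recursive $e$, where $F_{\omega^\omega}$ is the fast-growing function of that index. Problems hard for it are not multiply recursive, and in particular not primitive recursive [12].

**Theorem 1.1.** *Sep, Neg and Int are decidable and $\mathbf F_{\omega^\omega}$-complete.*

**Theorem 1.2.** *Restricted to empty sets of assumptions, Sep and Int are coNExpTime-complete.*

If $\chi$ may use adjustment connectives, the answer to Neg is always yes. So is the answer to Int, since the full language is then that of the modal logic $KT$, which has interpolation. Derivability from assumptions is itself decidable in exponential time.

**Earlier work.** The adjustment connectives of this setting come from [11] and [4]. The closest work on the same languages is by de Groot, Marcos and Stefanes [6], who characterize their expressive power by simulations. The treatment of interpolation as a decision problem is developed in [2] and surveyed in [8]. For the propositional modal logics tabulated in that survey, all upper bounds are elementary, whereas two-variable first-order logic with two equivalence relations has an undecidable interpolant existence problem [15]. We know of no published case in which the problem is decidable but provably not primitive recursive.

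**Plan.** Section 2 isolates two operations on chains of worlds. Section 3 turns them into a decision procedure, and Section 4 uses them to simulate a lossy channel. Section 5 proves Theorem 1.2.

## 2. On separators and simulations

### 2.1. Languages

All frames are reflexive unless stated otherwise. In classical modal notation, the connectives are
$${\smile}\varphi=\Diamond{\sim}\varphi,\qquad {\frown}\varphi={\sim}\Diamond\varphi,\qquad \mathsf C\varphi={\sim}(\varphi\land{\smile}\varphi),\qquad \mathsf D\varphi={\sim}(\varphi\lor{\frown}\varphi).$$
We write $\mathcal L^-(\sigma)$ for the set of formulas over $\sigma$ without $\mathsf C$ and $\mathsf D$. An *$S$-model* satisfies every sequent of $S$ at every world, and $S\vdash s$ means that every $S$-model satisfies $s$ at every world. This is derivability in the sequent system for $PKT$ [9, 10], but we use only the semantics.

The equations above turn any formula into a classical modal formula, built from ${\sim},\land,\Diamond$, with linearly many subformulas. For the opposite direction, give each variable $p$ a fresh companion $\bar p$. From a classical modal formula $\varphi$ obtain an adjustment-free formula $\varphi^\flat$ of linear size, by pushing negations inwards and setting
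$$({\sim}p)^\flat=\bar p,\qquad(\Diamond\psi)^\flat={\smile}({\sim}\psi)^\flat,\qquad({\sim}\Diamond\psi)^\flat={\frown}\psi^\flat.$$
Replacing each $\bar p$ by ${\smile}p\land\mathsf Cp$ gives a $PKT$ formula equivalent to $\varphi$. We may therefore use classical modal notation freely in instances of Sep and Neg.

For instances of Int we use the following formulas, where $p$ ranges over the variables at hand:
$$\gamma=\bigwedge_p(p\lor\bar p)\land{\frown}\bigvee_p(p\land\bar p),\qquad \delta=\bigvee_p(p\land\bar p)\lor{\smile}\bigwedge_p(p\lor\bar p).$$
Wherever $\gamma$ is true or $\delta$ is false, each $\bar p$ is the complement of $p$. If each $\bar p$ is the complement of $p$ everywhere, then $\gamma$ is true and $\delta$ is false everywhere.

Note that ${\frown}{\smile}$ means $\Box\Box$ and ${\smile}{\frown}$ means $\Diamond\Diamond$. For $\varphi$ of modal depth $k$, put
$$\varphi^\exists=\varphi^\flat\land({\frown}{\smile})^k\gamma,\qquad\varphi^\forall=\varphi^\flat\lor({\smile}{\frown})^k\delta.$$
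Then $\varphi^\exists$ entails $\varphi$, which entails $\varphi^\forall$. All three agree when the barred variables are interpreted as complements.

### 2.2. Simulations

Fix an instance $S,\alpha,\beta,\sigma$ of Sep. Following [6], a *simulation* on a model is a relation $Z$ such that, whenever $xZy$:

1. every variable of $\sigma$ true at $x$ is true at $y$;
2. for every successor $x'$ of $x$ there is a successor $y'$ of $y$ with $y'Zx'$;
3. for every successor $y'$ of $y$ there is a successor $x'$ of $x$ with $y'Zx'$.

By induction on formulas, $xZy$ implies that every formula of $\mathcal L^-(\sigma)$ true at $x$ is true at $y$.

Let $\mathcal M_S$ be the canonical $S$-model. Its worlds are the classical modal theories of worlds of $S$-models, and $xRy$ iff $\Diamond\varphi\in x$ for all $\varphi\in y$. As usual, it is a reflexive $S$-model in which each world satisfies exactly its members. It is also compact: a set of formulas is satisfiable in $\mathcal M_S$, or among the successors of a given world, as soon as its finite subsets are.

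Write $x\preceq y$ if every formula of $\mathcal L^-(\sigma)$ true at $x$ is true at $y$. The next lemma combines the Hennessy–Milner argument of [6] with the usual criterion for interpolant existence [8].

**Lemma 2.1.** *The preorder $\preceq$ is a simulation on $\mathcal M_S$, and the following are equivalent:*

*(a) there is no separator;*

*(b) $\mathcal M_S$ has worlds $x\preceq y$ with $x\Vdash\alpha$ and $y\not\Vdash\beta$;*

*(c) some $S$-model has a simulation relating a world that satisfies $\alpha$ to one that does not satisfy $\beta$.*

*Proof.* Below, $\chi$ ranges over $\mathcal L^-(\sigma)$. Let $x\preceq y$. If $xRx'$ and $\chi$ is false at $x'$, then ${\smile}\chi$ holds at $x$, and hence at $y$. These $\chi$ are closed under disjunction, so compactness gives a successor $y'$ of $y$ that falsifies them all. Thus $y'\preceq x'$. Clause 3 follows dually, using $\frown$.

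This gives (b)⇒(c), and (c)⇒(a) follows from preservation.

Assume (a). The formulas $\chi$ with $S\vdash\alpha\Rightarrow\chi$ are closed under conjunction, and none of them entails $\beta$ under $S$. So some world $y$ satisfies them all and falsifies $\beta$. The formulas $\chi$ false at $y$ are closed under disjunction, and none of them follows from $\alpha$ under $S$. So some world $x$ satisfies $\alpha$ and falsifies them all. Then $x\preceq y$. ∎

A *chain* is a sequence $x_1\preceq\dots\preceq x_n$ in $\mathcal M_S$.

**Lemma 2.2.** *Let $x_1\preceq\dots\preceq x_n$ be a chain and let $1\le i\le n$.*

*[Flip] If $x_iRy_i$, there are successors $y_j$ of the other $x_j$ with $y_n\preceq\dots\preceq y_1$.*

*[Grow] The world $x_i$ has a successor $\preceq x_1$ and a successor $\succeq x_n$.*

*Proof.* For [Flip], start at position $i$, and apply clause 2 repeatedly to the right and clause 3 repeatedly to the left. For [Grow], apply clause 2 to $x_1\preceq x_i$ and the loop at $x_1$, and clause 3 to $x_i\preceq x_n$ and the loop at $x_n$. ∎

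## 3. Chains as words: decidability

We describe the chains by words, show that the two operations account for every obstruction to realizing a word, and then compute the obstructions.

### Step 1. Refutable words

Let $\Phi$ consist of $\sigma$ and the subformulas of $S,\alpha,\beta$ in classical notation. For $t,u\subseteq\Phi$, write $t\to u$ if $\varphi\in u$ implies $\Diamond\varphi\in t$ for every $\Diamond\varphi\in\Phi$. A *type* is a set $t\subseteq\Phi$ that respects the Boolean connectives, satisfies the sequents of $S$, and has $t\to t$. Every world of $\mathcal M_S$ has a type, and $R$ induces $\to$ on types.

Define sets $B_0\subseteq B_1\subseteq\cdots$ of words over the alphabet of types. A word $w=t_1\dots t_n$ is in $B_0$ if $t_i\cap\sigma\not\subseteq t_j$ for some $i<j$. It is in $B_{k+1}$ if it is in $B_k$, or if one of the following holds for some position $i$:

- **[F]** For some $\Diamond\varphi\in t_i$, we have $u_n\dots u_1\in B_k$ whenever $t_j\to u_j$ for all $j$ and $\varphi\in u_i$.
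- **[L]** We have $uw\in B_k$ whenever $t_i\to u$.
- **[R]** We have $wu\in B_k$ whenever $t_i\to u$.

Let $B=\bigcup_kB_k$. Each rule has finitely many premises, so $B$ is closed under the three rules. "Subword" will always mean subsequence. By induction on $k$, each $B_k$ is *upward closed*: it contains every word that has a subword in $B_k$.

### Step 2. Adequacy

**Lemma 3.1.** *A separator exists iff $tu\in B$ for all types $t,u$ with $\alpha\in t$ and $\beta\notin u$.*

*Proof.* By induction on $k$, using Lemma 2.2, the word of types of a chain is never in $B_k$. With Lemma 2.1, this proves the right-to-left direction.

For the converse, suppose $tu\notin B$, with $\alpha\in t$ and $\beta\notin u$. A *line* is a nonempty, at most countable linear order $\lambda$, with a type $\lambda(i)$ at each position, none of whose finite subwords is in $B$. Thus $tu$ is a line. A line is *full* if for all positions $i,k$ there are $l\le k\le l'$ with $\lambda(i)\to\lambda(l)$ and $\lambda(i)\to\lambda(l')$.

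*Claim 1. Every line extends to a full line.*

Given a position $i$, some type $v$ with $\lambda(i)\to v$ can be appended to $\lambda$ so that it remains a line. Otherwise each of the finitely many candidates $v$ has a finite subword $w_v$ of $\lambda$ with $w_vv\in B$. Let $w$ be a finite subword of $\lambda$ containing position $i$ and all the $w_v$. Then [R] puts $w$ in $B$, a contradiction. By [L], the same holds for prefixing a type.

Make $\omega$ such extensions, treating every position, old or new, infinitely often on each side. The union is a full line.

*Claim 2. If $\Diamond\varphi\in\lambda(i)$, there is a line $\mu$ on the reversed order with $\varphi\in\mu(i)$ and $\lambda(j)\to\mu(j)$ for all $j$.*

By [F], every finite set of positions containing $i$ has such a labelling. These labellings are preserved under restriction, so König's lemma gives one for all positions.

Now form a model whose worlds are the pairs $(\lambda,i)$, where $\lambda$ ranges over the full lines up to isomorphism. The variables true at $(\lambda,i)$ are those in $\lambda(i)$. There are two kinds of edges:

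- from $(\lambda,i)$ to $(\lambda,k)$, whenever $\lambda(i)\to\lambda(k)$;
- from $(\lambda,i)$ to $(\mu,f(i))$, whenever $f\colon\lambda\to\mu$ is order-reversing and $\lambda(j)\to\mu(f(j))$ for all $j$.

The model is reflexive. Every edge respects $\to$, and the two claims supply a witness for every $\Diamond\varphi\in\lambda(i)$. By induction, $(\lambda,i)$ satisfies exactly those members of $\Phi$ that belong to $\lambda(i)$. So we have an $S$-model.

Let $(\lambda,i)\,Z\,(\lambda,j)$ whenever $i\le j$. Clause 1 holds because lines avoid $B_0$. Clauses 2 and 3 hold for edges of the first kind by fullness, and for edges of the second kind because $(\mu,f(j))\,Z\,(\mu,f(i))$. A full extension of $tu$ now yields condition (c) of Lemma 2.1. ∎

### Step 3. Computing $B$

We need the length function theorem of Schmitz and Schnoebelen [13, (37)]. Combined with [13, Lemma 5.1] and the proof of [12, Theorem 4.2], it gives the following.

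> For every elementary $g$ there is a multiply recursive $e$ with this property. Suppose $w_1,w_2,\dots$ are words over at most $N$ letters, $|w_k|<g^k(N)$ for all $k$, and no $w_j$ is a subword of a later $w_k$. Then the sequence has at most $F_{\omega^\omega}(e(N))$ terms.

**Proposition 3.2.** *Sep belongs to $\mathbf F_{\omega^\omega}$.*

*Proof.* Let $N\ge3$ be an exponential bound on the number of types and the size of the input. By Higman's lemma, each $B_k$ has finitely many minimal words, and these determine it. Suppose they are known and have length less than $m$, where $m\ge N$. Then deterministic automata for $B_k$ and its reversal can be built in time elementary in $m$.

From these we get, again in elementary time, a nondeterministic automaton for $B_{k+1}$. For [F], it guesses $i$ and $\varphi$ while reading the word. It keeps the set of states that the automaton for the reversal reaches on the admissible words $u_1\dots u_j$, and it accepts if at the end all of them are final. Rules [L] and [R] require only quotients by letters, intersections and unions.

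A minimal word accepted by an automaton is shorter than its number of states, since loops can be cut out. Hence there is a fixed increasing elementary function $g$ such that the minimal words of $B_k$ have length less than $g^k(N)$ and can be computed in time elementary in $g^k(N)$.

Compute the sets $B_k$ until two consecutive ones coincide, at which point they equal $B$. For each earlier $k\geq1$, choose a minimal word $w_k$ of $B_k$ outside $B_{k-1}$. If $j<k$ and $w_j$ were a subword of $w_k$, then $w_k\in B_j\subseteq B_{k-1}$, which is false. The length function theorem therefore bounds the number of rounds.

The total time is primitive recursive in $F_{\omega^\omega}(e(N))$, which stays within $\mathbf F_{\omega^\omega}$ [12, Lemma 4.6]. Finally, apply Lemma 3.1. ∎

## 4. A lossy channel between two worlds

A *lossy channel system* is a finite automaton acting on a word, its channel. A transition $!a$ replaces the content $x$ by a subword of $xa$. A transition $?a$ replaces it by some $x'$ such that $ax'$ is a subword of $x$. Deciding whether a given target state is reachable from the initial state and the empty channel is $\mathbf F_{\omega^\omega}$-hard ([3]; see [12, Section 6] for the single-channel version). Reachability of a configuration reduces to this form by adding transitions that read its content. We assume that the target is not the initial state and that the alphabet is nonempty.

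We shall store the channel in a chain, using [Grow] to write and [Flip] to read.

### 4.1. A convenient machine

Let $\Sigma$ be the channel alphabet with a new letter $\#$. We use two actions on nonempty words over $\Sigma$:

- $!a$ appends $a$;
- ${\downarrow}a$ replaces the word by any of its suffixes that begins with $a$.

The machine has a set $Q$ of states, each carrying an action and a parity. The initial state $q_0$ is even and carries $!\#$. Each transition $t$ of the system contributes an odd state $t^1$ and an even state $t^2$. These carry $!a$ and $!\#$ respectively if $t$ writes $a$, and ${\downarrow}a$ and ${\downarrow}\#$ if $t$ reads $a$.

The set $E$ of edges consists of:

- the pairs $(t^1,t^2)$;
- the pairs $(t_1^2,t_2^1)$, where $t_2$ starts in the state in which $t_1$ ends;
- the pairs $(q_0,t^1)$, where $t$ starts in the initial state.

The state $t^2$ is *final* if $t$ ends in the target. The initial configuration is $(q_0,\#)$. A step along $(q,r)\in E$ performs the action of $r$. Every step changes the parity.

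Code the content $a_1\dots a_n$ by $\#a_1\#\dots a_n\#$. Two steps of the machine then perform a transition of the system. Conversely, any run of the system can be followed by the machine while its coded content contains the system's content as a subword. So the machine reaches a final state iff the system reaches its target.

### 4.2. The assumptions

Let $\sigma$ consist of the states in $Q$, an idle state $*$, two variables $z$ and $p$, and a variable $v_a$ for each $a\in\Sigma$. Put
$$\langle a\rangle=\Diamond\Big(v_a\land\bigwedge_{b\ne a}{\sim}v_b\Big),\qquad z_q=\begin{cases}z&\text{if $q$ is even,}\\ {\sim}z&\text{if $q$ is odd.}\end{cases}$$
Let $\theta$ be the conjunction of the following, for all $(q,r)\in E$ and $a\in\Sigma$ in [A2]–[A5], and all $q\in Q$ in [A6].

- **[A1]** Exactly one member of $Q\cup\{*\}$ holds, no final state holds, and $p\leftrightarrow(q_0\land z)$.
- **[A2]** $(q\land{\sim}z_q)\supset\Box(r\supset{\sim}z_r)$.
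- **[A3]** $(q\land z_q\land\langle a\rangle)\supset\Box((r\land z_r)\supset\langle a\rangle)$.
- **[A4]** If $r$ carries a write: $q\supset\Diamond r$ and $(q\land z_q)\supset\Box(r\supset z_r)$.
- **[A5]** If $r$ carries ${\downarrow}a$: $(q\land z_q\land\langle a\rangle)\supset\Diamond(r\land z_r)$.
- **[A6]** If $q$ carries $!a$: $(q\land{\sim}z_q)\supset\Box((q\land z_q)\supset\langle a\rangle)$.

Let $S=\{\Rightarrow\theta\}$.

**Lemma 4.1.** *If the machine reaches a final state, then ${\sim}p$ is equivalent under $S$ to a formula of $\mathcal L^-(\sigma)$.*

*Proof.* Suppose not. Lemma 2.1, with $\alpha=\beta={\sim}p$, gives worlds $x\preceq y$ of $\mathcal M_S$ with $p$ false at $x$ and true at $y$.

By [A1], comparable worlds satisfy the same state. Let $\preceq_q$ be $\preceq$ for even $q$ and $\succeq$ for odd $q$, so that $z_q$ is preserved along $\preceq_q$. Call a configuration $(q,a_1\dots a_n)$ *represented* if there are $q$-worlds
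$$x_0\preceq_q x_1\preceq_q\dots\preceq_q x_n$$
with $x_0\not\Vdash z_q$ and $x_j\Vdash z_q\land\langle a_j\rangle$ for $j\ge1$. We show that every reachable configuration is represented. This contradicts [A1] at a final state.

*The initial configuration.* Both $x$ and $y$ satisfy $q_0$, and $z$ is false at $x$ and true at $y$. By [Grow], $x$ has a successor $y'\succeq y$. It satisfies $q_0\land z$, and hence $\langle\#\rangle$ by [A6]. So $x\preceq y'$ represents $(q_0,\#)$.

Now let $x_0,\dots,x_n$ represent $(q,a_1\dots a_n)$, and consider a step along $(q,r)$.

*The state $r$ carries $!a$.* By [A4], $x_0$ has a successor satisfying $r$. Since the parity changes, [Flip] gives successors $y_0\preceq_r\dots\preceq_r y_n$, all satisfying $r$. By [A2]–[A4], $y_0\not\Vdash z_r$ and $y_j\Vdash z_r\land\langle a_j\rangle$ for $j\geq 1$. By [Grow], $y_0$ has a successor $y_{n+1}$ with $y_n\preceq_r y_{n+1}$. It satisfies $r\land z_r$, and hence $\langle a\rangle$ by [A6]. So $(r,a_1\dots a_na)$ is represented.

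*The state $r$ carries ${\downarrow}a$, and the step keeps $a_i\dots a_n$, where $a_i=a$.* By [A5], $x_i$ has a successor $y_i$ satisfying $r\land z_r$. Extend it by [Flip] to $y_0\preceq_r\dots\preceq_r y_n$. Each $y_j$ with $j\ge i$ satisfies $z_r$, and hence $\langle a_j\rangle$ by [A3]. By [A2], $y_0\not\Vdash z_r$. So $y_0,y_i,\dots,y_n$ represent $(r,a_i\dots a_n)$. ∎

**Lemma 4.2.** *If the machine reaches no final state, then some $S$-model has a simulation relating a world where $p$ is false to one where $p$ is true. This model can be chosen with $R\circ R=W\times W$.*

*Proof.* For each reachable configuration $c=(q,a_1\dots a_n)$ take worlds $(c,0),\dots,(c,n)$. They satisfy the state $q$ and no other state, and none of the $v_a$. The formula $z_q$ holds at $(c,i)$ iff $i\ge1$, and $p$ is set as [A1] requires.

Add auxiliary worlds $o_\bot$, $o_\top$ and $o_a$ for $a\in\Sigma$. These satisfy $*$, no other state, and neither $z$ nor $p$. Of the variables $v_b$, none holds at $o_\bot$, all hold at $o_\top$, and only $v_a$ holds at $o_a$.

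The auxiliary worlds see every world. The world $(c,i)$ sees:

- itself, $(c,0)$ and $(c,n)$;
- $o_\bot$, $o_\top$, and also $o_{a_i}$ if $i\ge1$;
- $(c',i)$, for each writing step from $c$ to $c'$;
- $(c',\max(i-k,0))$, for each ${\downarrow}$-step from $c$ to $c'$, where $k$ is the number of letters removed.

The frame is reflexive, and $R\circ R$ is total because of $o_\top$. Since $|\Sigma|\ge2$, the formula $\langle a\rangle$ holds at $(c,i)$ iff $i\ge1$ and $a_i=a$.

We check $\theta$. Condition [A1] holds because no final state is reached. The other conditions are vacuous at auxiliary worlds. Steps send position $0$ to position $0$ and preserve the letter at every surviving position, which gives [A2] and [A3]. A write is always possible and removes nothing, which gives [A4]. For [A5] at $(c,i)$, remove the first $i-1$ letters. For [A6], the only $q$-successor of $(c,0)$ satisfying $z_q$ is $(c,n)$, and $a_n=a$ whenever $q$ carries $!a$.

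Let $Z$ contain the identity and the pairs $(o_\bot,o)$ and $(o,o_\top)$ for auxiliary $o$. Let it also relate $(c,i)$ to $(c,j)$ if the state of $c$ is even and $i\le j$, or odd and $i\ge j$.

Clause 1 is immediate. Related auxiliary worlds have the same successors, so clauses 2 and 3 hold for them. For related worlds $(c,i)$ and $(c,j)$ there are three kinds of successors.

- A successor over $c$ is matched by $(c,0)$ or $(c,n)$. These are the two extremes of $Z$ over $c$, and both worlds see both.
- An auxiliary successor is matched by $o_\bot$ in clause 2 and by $o_\top$ in clause 3.
- A successor arising from a step is matched along the same step, which is monotone on positions and changes the parity.

So $Z$ is a simulation. For the initial configuration $c$, it relates $(c,0)$, where $p$ is false, to $(c,1)$, where $p$ is true. ∎

### 4.3. Consequences

*Proof of Theorem 1.1.* In Neg, a variable of $\chi$ other than $p$ that does not occur in $S$ may be replaced by $\bot$. So Neg is a special case of Sep, as is Int, and Proposition 3.2 gives the upper bounds. Lemmas 4.1 and 4.2 give a polynomial reduction of lossy channel reachability to Neg, and hence to Sep.

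For Int, let $S_1=\{\Rightarrow\theta^\flat,\ \Rightarrow\gamma\}$. Let $S_2$ be a copy of $S_1$ with a second set of barred variables, indicated by primes. The models of $S_1\cup S_2$ are the $S$-models with both sets of barred variables interpreted as complements. Thus $S_1\cup S_2\vdash\bar p\Rightarrow\bar p'$, and the common variables are those of $\sigma$. The interpolants of this sequent are exactly the definitions of ${\sim}p$ under $S$ in $\mathcal L^-(\sigma)$. ∎

**Corollary 4.3.** *No multiply recursive function of the input size bounds the length of a shortest $\chi$ in the positive instances of Neg, or in those of Int.*

*Proof.* A candidate $\chi$ can be checked in exponential time. Such a bound would therefore give a multiply recursive decision procedure. ∎

On a smaller class of frames, the lower bound needs no assumptions.

**Corollary 4.4.** *The logic of reflexive frames with $R\circ R=W\times W$ is decidable. Deciding whether a valid adjustment-free sequent $\alpha\Rightarrow\beta$ has an adjustment-free Craig interpolant over these frames is $\mathbf F_{\omega^\omega}$-hard.*

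*Proof.* Filtration preserves both frame conditions, which gives decidability. On these frames ${\frown}{\smile}$ means "everywhere" and ${\smile}{\frown}$ means "somewhere". Take
$$\alpha=\bar p\land{\frown}{\smile}(\theta^\flat\land\gamma),\qquad\beta=\bar p\lor{\smile}{\frown}(({\sim}\theta)^\flat\lor\delta),$$
using the second set of barred variables in $\beta$. If $\alpha$ is true at a world, the model is an $S$-model and $p$ is false there. If $\beta$ is false at a world, the model is an $S$-model and $p$ is true there. So $\alpha\Rightarrow\beta$ is valid.

If a final state is reachable, the formula given by Lemma 4.1 is an interpolant. Otherwise the model of Lemma 4.2, with the barred variables interpreted as complements, excludes one. ∎

## 5. Dropping the assumptions

We return to all reflexive frames and let $S=\varnothing$. Chains now matter only up to the modal depth of the input, but they can still double in length at each stage. The two propositions below prove Theorem 1.2.

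### 5.1. The upper bound

Call two canonical worlds *equivalent* if each is $\preceq$ the other. By compactness and Zorn's lemma, every world lies between a $\preceq$-minimal and a $\preceq$-maximal world. Likewise, every successor of $x$ lies between a minimal and a maximal successor of $x$.

Suppose $x$ and $x'$ are equivalent and $l$ is a minimal successor of $x$. Clause 2, applied twice, gives $l''\preceq l'\preceq l$ with $x'Rl'$ and $xRl''$. So $x'$ has a successor equivalent to $l$. The same holds for maximal successors, by clause 3. This lets us strengthen [Flip] so that it respects equivalences.

**Lemma 5.1.** *Let $X$ be a finite set of pairwise comparable worlds, let $x\in X$ and let $xRy$. There is a relation $\rho\subseteq R$ with domain $X$ such that:*

- *$x\rho y$, and each member of $X$ has at most three $\rho$-successors;*
- *the range of $\rho$ consists of pairwise comparable worlds;*
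- *clauses 2 and 3 hold for $\preceq$ on $X$, with $\rho$ in place of $R$.*

*Proof.* List the equivalence classes of $X$ in increasing order as $X_1,\dots,X_n$, with $x\in X_i$. Choose a minimal successor $l_i$ and a maximal successor $u_i$ of $x$ with $l_i\preceq y\preceq u_i$. For $j>i$, use clause 2 to choose a minimal successor $l_j\preceq l_{j-1}$ of a member of $X_j$. For $j<i$, use clause 3 to choose a maximal successor $u_j\succeq u_{j+1}$ of a member of $X_j$. Then
$$l_n\preceq\dots\preceq l_i\preceq y\preceq u_i\preceq\dots\preceq u_1.$$
Let $\rho$ link each member of $X_j$ to a successor equivalent to $l_j$ if $j\ge i$, and to one equivalent to $u_j$ if $j\le i$. Also link $x$ to $y$.

For members of different classes, the clauses follow from the displayed chain. Within a class $X_j$ with $j\ne i$, all $\rho$-successors are equivalent. Within $X_i$, they all lie between $l_i$ and $u_i$, and every member has $\rho$-successors equivalent to both. ∎

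**Proposition 5.2.** *For $S=\varnothing$, Sep belongs to coNExpTime.*

*Proof.* Suppose there is no separator. We build a witness of exponential size for condition (c) of Lemma 2.1. Such a witness can be guessed and checked.

Let $\ell$ bound the modal depth of $\alpha$ and $\beta$. The worlds of the new model are *cells*, each carrying a canonical world and a *budget* between $0$ and $\ell$. Cells are grouped into the nodes of a tree, and the worlds carried within a node are pairwise comparable. Every cell sees itself. The root begins with two cells of budget $\ell$, carrying the worlds given by condition (b). Each node is treated in two phases.

*Completion.* Choose a minimal world $m$ below, and a maximal world $M$ above, all the worlds in the node. Add cells of budget $0$ carrying $m$ and $M$.

For each cell of budget $k>0$, including those created in this phase, [Grow] gives successors of its world equivalent to $m$ and to $M$. Add cells of budget $k-1$ carrying them, and let the cell see both. Finally, let every cell of budget $0$ see the cells first added for $m$ and $M$. This multiplies the size of the node by at most $2^{\ell+2}$.

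*Branching.* For each cell of positive budget and each $\Diamond\varphi\in\Phi$ true at its world, choose a successor satisfying $\varphi$. Apply Lemma 5.1 to it and to the worlds of the node, and create a child node as follows. For every cell of the present node, of budget $k$ say, and every $\rho$-successor of its world, the child has a cell of budget $\max(k-1,0)$ that carries this successor and is seen by that cell.

The largest budget decreases at each level, so the tree has depth at most $\ell$. Its nodes have size $2^{O(\ell^2+1)}$, and the whole model has exponential size.

A cell of budget $k>0$ sees only cells of budget at least $k-1$ that carry successors of its world, and it sees a witness for each of its diamonds in $\Phi$. By induction, a cell of budget $k$ agrees with its world on the members of $\Phi$ of depth at most $k$.

Relate two cells of the same node when their worlds are related by $\preceq$. This is a simulation. Edges inside a node are matched because every cell sees a least and a greatest cell of its node. Edges to a child are matched by Lemma 5.1. The two initial cells are as required. ∎

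### 5.2. The lower bound

**Proposition 5.3.** *For empty sets of assumptions, Int is coNExpTime-hard.*

*Proof.* The following tiling problem is NExpTime-complete [14]. The input is a finite set $T$ of tiles, relations $H,V\subseteq T^2$, a tile $t_0$ and a number $m\ge1$ in unary. The question is whether the $2^m\times2^m$ grid can be tiled with $t_0$ at the origin, so that horizontal neighbours are in $H$ and vertical neighbours are in $V$. We address the grid by strings of $n=2m$ bits.

Let $\sigma$ consist of $z$, stage variables $s_1,\dots,s_{n+1}$, variables $c_k,\tilde c_k$ for $1\le k\le n$, and variables $e_t$ for $t\in T$. We also use variables $b_k$ and $d_t$ outside $\sigma$. Think of $b,d$ as a world's own address and tile, and of $c,e$ as an announced address and tile. Let $\eta$ be the conjunction of the following, where $\pm$ ranges over both signs.

- **[T1]** Exactly one $s_j$, one $d_t$ and one $e_t$ hold, and $\tilde c_k\leftrightarrow{\sim}c_k$ for all $k$.
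- **[T2]** For $j\le n$: $s_j\supset(b_j\leftrightarrow z)$, and $(s_j\land\pm b_k)\supset\Box(s_j\supset\pm b_k)$ for $k<j$.
- **[T3]** For $k\le j\le n$: $(s_j\land\pm b_k)\supset\Box(s_{j+1}\supset\pm b_k)$.
- **[T4]** For $j<n$: $s_j\supset\Diamond s_{j+1}$ and $(s_j\land\pm z)\supset\Box(s_{j+1}\supset\mp z)$.
- **[T5]** $(s_n\land d_t)\supset\Box(s_{n+1}\supset d_t)$ for $t\in T$, and $s_n\supset\Diamond(s_{n+1}\land c=b\land e=d)$.
- **[T6]** At $s_{n+1}$: if $b$ is the origin then $d=t_0$, and if $c$ is the right (upper) neighbour of $b$ then $(d,e)$ is in $H$ (in $V$).

This formula has polynomial size. By [T1], comparable worlds satisfying $\eta$ agree on the stage, on $c$ and on $e$. Put
$$\alpha=s_1\land{\sim}z\land\Box^{2n}\eta,\qquad\beta={\sim}(s_1\land z\land\Box^{2n}\eta).$$
We claim that there is no separator iff there is a tiling.

Suppose there is no separator, and take $x\preceq y$ as in Lemma 2.1(b). All worlds used below are within $2n$ steps of $x$ or $y$, and so satisfy $\eta$. We construct, for each $j\le n$, a chain of $s_j$-worlds on which $b_1\dots b_j$ takes all $2^j$ values. For $j=1$ take $x,y$.

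Given the chain for $j<n$, apply [Flip] to an $s_{j+1}$-successor. By [T2]–[T4], the resulting chain of $s_{j+1}$-worlds has all values of $b_1\dots b_j$ and both values of $z$. Now apply [Grow] to each of its members in turn, at both ends. The new top world satisfies $z$ and the new bottom world does not. By [T2], both keep the first $j$ bits of that member, and they differ in $b_{j+1}$. This gives the chain for $j+1$.

From the chain for $n$, choose one world for each address and read off its tile $d$. By [T3], [T5] and [T6], the origin gets $t_0$. Let $w'$ be the right or upper neighbour of $w$. The world chosen for $w'$ has a successor announcing its own address and tile. By [Flip], the world chosen for $w$ has a successor with the same announcement. That successor keeps the address and tile of $w$, so [T6] shows that the two tiles match.

Conversely, let $\tau$ be a tiling. Take as worlds the bit strings of lengths $1,\dots,n$ and the pairs of addresses.

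- A string $w$ of length $j$ satisfies $s_j$, has $b_1\dots b_j=w$, and has $z$ equal to its last bit. If $j=n$, it has $d=\tau(w)$.
- A pair $(w,w')$ satisfies $s_{n+1}$ and has $b=w$, $c=w'$, $d=\tau(w)$ and $e=\tau(w')$.
- All remaining values are fixed constants, subject to [T1].

Every world sees itself. A string $w$ also sees the string that differs from it in the last bit only. If $|w|<n$, it sees $w$ followed by the complement of its last bit. If $|w|=n$, it sees all pairs $(w,w')$. Then $\eta$ holds everywhere.

Let $Z$ relate two strings of equal length when the last bit of the first is at most that of the second. Let it relate two pairs when their second components coincide. This is a simulation: every string sees both values of $z$ at its own stage, passing to a longer string inverts $z$, and every address sees every announcement. It relates the string $0$, which satisfies $\alpha$, to the string $1$, which falsifies $\beta$. This proves the claim.

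Finally, rename the variables $b_k,d_t$ in $\beta$, and pass to $\alpha^\exists\Rightarrow\beta^\forall$, using disjoint sets of barred variables on the two sides. This sequent is adjustment-free. It is valid because $\alpha$ entails ${\sim}z$, which entails $\beta$. Its common variables are those of $\sigma$, and by Section 2.1 its interpolants are exactly the separators for $\alpha$ and $\beta$. ∎

## 6. Looking back, and ahead

**Two negations and their companions.** Reflexivity makes classical negation easy to define with an adjustment connective. It is also the source of [Grow], and hence of the complexity found here. For the logic $PK$ of arbitrary frames, drop from Section 3 the requirement $t\to t$, the rules [L] and [R], fullness and the edges of the first kind. The proof of Lemma 3.1 then goes through with two-element lines. Only two-letter words need be computed, so Sep for $PK$ is decidable in exponential time, even with assumptions.

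**Earlier work.** Several of our tools are borrowed. The refutation of words adapts the elimination of sets of types in [2]. Forcing exponentially many indistinguishable worlds is also the idea behind lower bounds for interpolant existence in [2] and [7]. Computing an upward-closed set from its minimal words is the method of Abdulla and Jonsson [1]. Lossy channels were used to obtain lower bounds for modal satisfiability in [5]. What is specific to negative modalities is that comparable worlds form ordered chains, which reverse along edges and, on reflexive frames, grow at their ends.

**Further questions.** Corollary 4.4 is only a lower bound, and we do not know whether that problem is decidable. We have not determined the complexity of Neg when the assumptions are themselves adjustment-free. Nor have we treated reflexive frames that are also symmetric, where the growth of a chain affects its predecessors as well as its successors.
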